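# The Limits of Two-Way Endogenous Treatment: Minimax Imputation under Pairwise Overlap with Latent Exposures to Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

Duan, Pelger, and Xiong (2024) impute counterfactuals in an $N\times T$ factor panel at rate $\min(N,T)^{-1/2}$ when treatment depends on latent loadings and on an arbitrary trend that affects all units equally. This paper determines what is possible when the exposures to such trends are latent and heterogeneous. We assume a known number of strong components, boundedness and independence conditions, and a constant overlap between any two units and between any two periods. The missing pattern may otherwise depend arbitrarily on the loadings of some components and on the time paths of the others. With both kinds of component present, the minimax entrywise error is of order
$$\kappa\,(N^{-1/2}+\rho)+T^{-1/2},$$
where $\kappa\ge1$ is the size of the trends and $\rho$ bounds the effect of selection on the first two moments of the exposures. For bounded trends with exogenous exposures, the original rate is therefore attainable without a propensity model, even where low rank alone does not determine the missing entries. For trends of size $\sqrt N$, or for fixed $\rho>0$, no estimator is uniformly consistent, even without noise.

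**Keywords:** Factor Analysis, Fixed Effects, Non-Stationarity, Missing Not at Random, Minimax Lower Bound, Causal Inference

**JEL classification:** C14, C23, C38

## 1 Introduction

Policies are adopted by particular units at particular times. When untreated outcomes are imputed from a factor model, the missing pattern can therefore depend on latent characteristics of both units and periods.

The estimator of Xiong and Pelger (2023) works under little more than pairwise overlap, but allows selection on only one side of the factor model. Duan, Pelger, and Xiong (2024), henceforth DPX, obtain two-way endogeneity by separating fixed effects from the factors. In their model, selection may depend on the loadings, on unit effects, and on a time effect of arbitrary size. They attribute the remaining one-sided restriction to identification. Their construction relies on every unit having the same known exposure to the endogenous trend. If a shift in public opinion drives the adoption of a policy, it must move the outcome equally in every state.

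In this paper, we let the exposures be latent and ask which of their conclusions survive. Under the overlap, boundedness and independence conditions in Assumptions 1–3, there are three answers.

First, two-way endogeneity survives. Selection can depend on the loadings of some components and on the factors of the others, provided that each component keeps one exogenous side. For bounded trends, we construct an estimator with entrywise rate $\min(N,T)^{-1/2}$. It uses the total number of components, but not their types. It needs no model for the observation probabilities, no positivity, and no independence between observation indicators.

Second, one exogenous side per component cannot be dispensed with. If selection can change the variance of a single exposure by $\rho$, every estimator has worst-case error of order at least $\rho$.

Third, robustness to arbitrary non-stationarity does not survive. Trends of size $\kappa$ cost $\kappa/\sqrt N$, up to constants, even when their exposures are exogenous and the panel has no noise.

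The main difficulty is the upper bound. Covariances between units are contaminated by the endogenous trends, and covariances between periods by the endogenous loadings. We use instead the products of outcomes along observed paths. The expectation of such a product is a term that depends on the intermediate units plus a term that depends on the intermediate periods. Path products thus have two-way fixed effects of their own, and difference-in-differences can be applied to them.

Our work relates to two strands of literature. The first studies imputation under selection. Bai and Ng (2021), Choi and Yuan (2023), and Yan and Wainwright (2024) treat block and staggered patterns. Su and Wang (2024) analyze least squares under many patterns, including selection on factors and loadings. Lei and Ross (2023) chain overlapping cohorts, and Agarwal, Dahleh, Shah, and Shen (2026) use observed submatrices that satisfy span conditions. These results need the low-rank structure to determine the missing entry, a property whose worst-case version is characterized by Chatterjee (2020). That property can fail in our model, as the construction in Appendix A.4 shows. Xiong and Pelger (2023) and Cao, Liang, and Valiant (2023) go beyond it by using second moments, but require one entire side of the model to be exogenous. To our knowledge, the case in which neither side is exogenous has not been resolved under pairwise overlap.

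The second strand supplies tools. Cycle products estimate spectral moments in Kong and Valiant (2017) and Khetan and Oh (2019), and vanishing minors complete matrices in Király, Theran, and Tomioka (2015). We also use the symmetrization argument of Halmos (1946), the box-counting argument of Erdős (1964), and classical scaling (Torgerson, 1952).

Section 2 describes the model and Section 3 the estimator. Section 4 states the matching bounds, and Section 5 applies them to treatment effects. Section 6 concludes. All proofs are in the Appendix.

## 2 Model Setup

### 2.1 Model

The untreated outcomes are $Y_{it}=C_{it}+\epsilon_{it}$, with common component
$$C_{it}=\alpha_i+\xi_t+\Lambda_i^\top F_t+\Gamma_i^\top G_t,\qquad i\le N,\ t\le T. \tag{1}$$
Here $\Lambda_i,F_t\in\mathbb R^k$ and $\Gamma_i,G_t\in\mathbb R^m$. We write $r=k+m$ and $n=\min(N,T)$. The goal is to estimate $C_{it}$.

The loadings $\Lambda_i$ and the trends $G_t$ are endogenous. The factors $F_t$ are exogenous, and the exposures $\Gamma_i$ are exogenous up to a tolerance $\rho$. The fixed effects $\alpha_i$ and $\xi_t$ are unrestricted in size and may depend on all other variables.

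Setting $m=0$ gives the outcome equation of DPX. Their fixed effects $\alpha_i\cdot1$ and $1\cdot\xi_t$ each pair an endogenous variable with a constant. Model (1) allows latent random variables in place of both constants.

### 2.2 Observation Patterns

Let $W_{it}=1$ if $Y_{it}$ is observed. Define $\mathcal T_i=\{t:W_{it}=1\}$ and $\mathcal N_t=\{i:W_{it}=1\}$. We condition on $(W,\Lambda,G)$, so the dependence among these three is arbitrary. Fix constants $q\in(0,1]$ and $M\ge1$.

**Assumption 1 (Pairwise Overlap).** *For all $i,j,s,t$, we have $|\mathcal T_i\cap\mathcal T_j|\ge qT$ and $|\mathcal N_s\cap\mathcal N_t|\ge qN$.*

The requirement does not grow with $r$, and no unit or period has to be fully observed. Figure 1 gives an example.

**Figure 1: A rotating treatment with three groups of equal size**

| | Period group 1 | Period group 2 | Period group 3 |
|---|---|---|---|
| Unit group 1 | missing | observed | observed |
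| Unit group 2 | observed | missing | observed |
| Unit group 3 | observed | observed | missing |

## 3 Difference-in-Differences on Paths

### 3.1 Path Products

To see the idea, omit the fixed effects and let the $F_t$ and $\Gamma_i$ be independent and standardized. Take an observed path $i,s_1,j_1,\dots,s_L,j_L,t$ through distinct units and periods, and multiply its $2L+1$ outcomes. Given the latent variables at the endpoints, the product has expectation
$$\Lambda_i^\top\Big(\prod_{p=1}^L\Lambda_{j_p}\Lambda_{j_p}^\top\Big)F_t+\Gamma_i^\top\Big(\prod_{p=1}^LG_{s_p}G_{s_p}^\top\Big)G_t .$$
Differencing across paths lets us average the first term over one population of units and the second over one population of periods. This yields $\Lambda_i^\top A^LF_t+\Gamma_i^\top B^LG_t$ for $L\ge1$, with invertible matrices $A$ and $B$. The target is the term with $L=0$, which the Cayley–Hamilton theorem recovers from the others.

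### 3.2 Estimation with Bounded Trends

Let $K=r+2$. The *template* is a finite array with row classes $U_0,\dots,U_K$ and column classes $V_0,\dots,V_K$. A row and a column are *linked* if their classes are
$$(U_0,V_l),\quad (U_l,V_l)\quad\text{or}\quad(U_l,V_0)\qquad\text{for some }l\ge1 .$$
Each class has $h$ ordinary members, where $h$ depends only on $r$. In addition, $U_0$ contains a root row and $V_0$ a root column. Appendix A.1 constructs two polynomials $\Phi_0,\Phi_1$ in the linked entries that carry out the above idea in the presence of fixed effects.

A *placement* $\phi$ for the target $(i,t)$ sends the roots to $i$ and $t$, the other rows to arbitrary units, and the other columns to arbitrary periods. Let $Y_\phi$ be the resulting array. Set $\chi(\phi)=1$ if all its linked entries are observed, and $\chi(\phi)=0$ otherwise.

**Step 1: Pilot estimates.** Average over all placements to obtain
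$$\tilde D_{it}=\operatorname{avg}_\phi\chi(\phi)\Phi_0(Y_\phi),\qquad \tilde P_{it}=\operatorname{avg}_\phi\chi(\phi)\Phi_1(Y_\phi).$$
For a small constant $\eta=\eta(r,q,M)$, define
$$w_{it}=\min\{1,(\tilde D_{it}/\eta-1)_+\},\qquad \check C_{it}=\tilde P_{it}/\tilde D_{it}.$$
The pilot $\check C_{it}$ is used only where $w_{it}>0$.

**Step 2: Extension to every entry.** For a square array $X$ indexed from zero, let
$$\Delta(X)=\det\,(X_{ab}-X_{a0}-X_{0b}+X_{00})_{a,b\ge1}.$$
Take $\mathbf j\in\mathcal N_t^{\,r+1}$ and $\mathbf s\in\mathcal T_i^{\,r+1}$. Let $\check C_{\mathbf{js}}$ be the corresponding array of pilots, and $w_{\mathbf{js}}$ the product of their weights. Form $X_{\mathbf{js}}(z)$ by bordering $\check C_{\mathbf{js}}$ with a last row $Y_{i\mathbf s}$, a last column $Y_{\mathbf jt}$, and $z$ in the corner. Averaging over $(\mathbf j,\mathbf s)$, set
$$\tilde Q=\operatorname{avg}\,w_{\mathbf{js}}\Delta(\check C_{\mathbf{js}})^2,\qquad \tilde R(z)=\operatorname{avg}\,w_{\mathbf{js}}\Delta(\check C_{\mathbf{js}})\Delta(X_{\mathbf{js}}(z)).$$
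Let $z_0$ be the average of $Y_{is}-Y_{js}+Y_{jt}$ over all $(j,s)$ for which the three entries are observed. The estimator is
$$\tilde C_{it}=z_0-\frac{\tilde R(z_0)}{\max\{\tilde Q,\ q^r/2\}}. \tag{2}$$
Adding fixed effects to $Y$ adds the same fixed effects to $\check C$ and $\tilde C$, and leaves the weights unchanged.

### 3.3 Estimation with Large Trends

Suppose the trend size $\kappa$ exceeds a constant $\kappa_0=\kappa_0(r,q,M)$. We then remove the trends before applying (2). Write $\langle\cdot\rangle_{st}$ for the average over $i\in\mathcal N_s\cap\mathcal N_t$, and let
$$Z_{ist}=\kappa^{-1}\big(Y_{it}-Y_{is}-\langle Y_{it}-Y_{is}\rangle_{st}\big).$$
Let $\mathcal B$ contain all paths $\beta\in\mathbb R^{T\times m}$ that have $\sum_t\beta_t=0$, $\|\beta_t-\beta_s\|\le2M$ for all $s,t$, and sample covariance at least $qI_m$ on every $\mathcal T_i$.

For $\beta\in\mathcal B$, let $\gamma_i(\beta)$ be the least squares coefficient of $Z_{ist}$ on $\beta_t-\beta_s$ over $(s,t)\in\mathcal T_i^2$. Define
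$$\sigma_{st}(\beta)=\big\langle(Z_{ist}-\gamma_i(\beta)^\top(\beta_t-\beta_s))^2\big\rangle_{st}^{1/2},$$
$$\varphi_{st}(\beta)=\|\beta_t-\beta_s\|^2+\min\{\sigma_{st}(\beta),5M^2/\kappa\}^2-\langle Z_{ist}^2\rangle_{st}.$$
Let $\hat\beta$ minimize $\sum_{s,t}\varphi_{st}(\beta)^2$ over $\mathcal B$, and set
$$\hat\Gamma_i=\gamma_i(\hat\beta),\qquad \hat b_t=\frac1T\sum_s\langle\hat\Gamma_iZ_{ist}\rangle_{st}. \tag{3}$$
We subtract $\kappa\hat\Gamma_i^\top\hat b_t$ from the data, apply (2) with $k$ components, and add the subtracted term back.

## 4 Minimax Theory

### 4.1 Assumptions

Sample covariances are centered and normalized by the number of terms.

**Assumption 2 (Endogenous Variables).** *For a number $\kappa\ge1$ and all $i,t$:*

1. *Loadings: $\|\Lambda_i\|\le M$, and the sample covariance of $\Lambda$ on $\mathcal N_t$ is at least $qI_k$.*
2. *Trends: $\|G_t\|\le M\kappa$, and the sample covariance of $G$ on $\mathcal T_i$ is at least $q\kappa^2I_m$.*

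This says that the components are strong on the observed part of each column and row. It imposes no stationarity on $G$.

**Assumption 3 (Exogenous Variables).** *Given $(W,\Lambda,G)$, all $F_t$, $\Gamma_i$ and $\epsilon_{it}$ are mutually independent. For a number $\rho\in[0,1/2]$:*

1. *Factors: $\|F_t\|\le M$, $\mathbb E F_t=0$ and $\operatorname{Cov}(F_t)=I_k$.*
2. *Exposures: $\|\Gamma_i\|\le M$, $\|\mathbb E\Gamma_i\|\le\rho$ and $\|\operatorname{Cov}(\Gamma_i)-I_m\|\le\rho$.*
3. *Errors: $\mathbb E\epsilon_{it}=0$ and $\mathbb E\exp(\epsilon_{it}^2/M^2)\le2$.*

The zero means and identity covariances are normalizations, since common means and covariances can be absorbed into $(\alpha,\xi,\Lambda,G)$. The errors may be heteroskedastic. Let $\mathcal P(\kappa,\rho)$ be the class of models that satisfy Assumptions 1–3.

### 4.2 Consistency Results

**Theorem 1 (Two-Way Endogeneity with Latent Exposures).** *Let $k,m\ge0$ and $r\ge1$. For every model in $\mathcal P(1,0)$, every $(i,t)$ and every $p\ge1$, the estimator (2) satisfies*
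$$\big(\mathbb E|\tilde C_{it}-C_{it}|^p\big)^{1/p}\le\frac{c_p}{\sqrt{\min(N,T)}},$$
*where $c_p$ depends only on $(p,r,q,M)$. The estimator depends on $(k,m)$ only through $r$.*

One estimator thus covers selection on all loadings, selection on all factors, and every mixture of the two. Under our assumptions, the case $m=0$ gives the rate of DPX without any of their three cases for the observation pattern.

### 4.3 Lower Bounds

Define
$$\psi=\kappa\,(N^{-1/2}+\rho)+T^{-1/2}.$$

**Theorem 2 (Minimax Rate).** *Let $k,m\ge1$, $q\le1/5$ and $M\ge3\sqrt r$. There are positive constants $c,c',n_0$, depending only on $(r,q,M)$, such that for all $N,T\ge n_0$, $\kappa\ge1$ and $\rho\in[0,1/2]$,*
$$c\,\psi\ \le\ \inf_{\hat C}\ \sup_{\mathcal P(\kappa,\rho)}\ \max_{i,t}\ \mathbb E|\hat C_{it}-C_{it}|\ \le\ c'\psi .$$
*The lower bound already holds for the pattern in Figure 1 with $\epsilon\equiv0$.*

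As $N,T\to\infty$, uniformly consistent imputation over this class is possible exactly when $\kappa=o(\sqrt N)$ and $\kappa\rho\to0$. Allowing all trends as large as a random walk, $\kappa=\sqrt T$, requires $N/T\to\infty$. Allowing all trends as large as a linear one requires $N/T^2\to\infty$. A common time effect, by contrast, costs nothing at any size.

The least favorable trend is a step function with three levels. The argument for the term $\kappa/\sqrt N$ also applies when units are assigned to the groups by lottery, so this cost is not caused by unknown observation probabilities.

The next result shows that known, positive observation probabilities can replace neither the exogeneity of the exposures nor the overlap between periods. In it, $W$ is random.

**Proposition 1.** *Let $Y_{it}=\Gamma_iG_t$ with scalar $\Gamma_i$ and $G_t$. In each case below, there are two models with the same distribution of the data, and an entry at which every estimator errs by at least $1$ with probability at least $1/6$ under one of them. In these models, the pairs $(\Gamma_i,W_{i\cdot})$ are i.i.d., and $\mathbb P(W_{it}=1\mid\Gamma,G)\in\{1/2,1\}$ is a known function of $t$. Take $q=1/20$ and $\kappa=M=1$.*

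1. *Assumptions 1 and 2 hold with probability tending to one, but the conditional variance of $\Gamma_i$ depends on $W$.*
2. *$W$ is independent of $\Gamma$, and Assumptions 1–3 hold with $\rho=0$, except for the overlap between periods.*

## 5 Application to Causal Inference

Suppose that the missing entries are treated and that the treated outcomes $Y^{(\mathrm{tr})}_{it}$ are observed and unrestricted. DPX focus on the average effect for a treated unit,
$$\tau_i=\operatorname{avg}_{t\notin\mathcal T_i}\big(Y^{(\mathrm{tr})}_{it}-Y_{it}\big).$$
Averaging over time does not remove the cost of the trends.

**Corollary 1.** *Under the conditions of Theorem 2, the minimax expected absolute error for $\tau_i$, over units with at least $qT$ treated periods, is of order $\psi$.*

## 6 Conclusion

Common time effects give DPX two advantages: selection on both dimensions of the panel, and trends of unlimited size. Under our assumptions, the first extends to any factor model in which each component has one exogenous side. The second does not extend to latent exposures, and Theorem 2 gives the exact order of the loss.

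Our results concern rates. The moment and independence conditions are stronger than those in the consistency theorem of DPX, and we do not derive a limit distribution. Estimator (2) takes polynomial time for fixed $r$, but its degree and constants are large, and the step for large trends is a non-convex minimization. Finding a practical estimator with the same guarantee remains open.

## Appendix A: Proofs

Constants, including those implicit in $\lesssim$, depend only on $(r,q,M)$. We write $Z=\mathcal O(x)$ if $(\mathbb E\|Z\|^p)^{1/p}\le c_px$ for every $p\ge1$, uniformly over indices. By Hölder's inequality, $\mathcal O(x)\mathcal O(y)=\mathcal O(xy)$. By Minkowski's inequality, averages and root mean squares of $\mathcal O(x)$ variables are $\mathcal O(x)$.

For $z_0,\dots,z_d\in\mathbb R^d$, let $\operatorname{vol}(z_0,\dots,z_d)=\det(z_1-z_0,\dots,z_d-z_0)$. Empty determinants equal one. If the $z_a$ are i.i.d. with covariance $\Sigma$, expanding the determinant of the vectors $(1,z_a)$ gives the classical formula
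$$\mathbb E\operatorname{vol}(z_0,\dots,z_d)^2=(d+1)!\,\det\Sigma. \tag{4}$$

Sections A.1 and A.2 assume a model in $\mathcal P(1,0)$.

### A.1 Construction of the Polynomials

We first work in an auxiliary *cohort model* on the template, with an unlimited number of members in each class. Choose arbitrary distributions $\mu_0,\dots,\mu_K$ on the units and $\nu_0,\dots,\nu_K$ on the periods.

Each ordinary row of $U_l$ independently draws a unit from $\mu_l$. It receives that unit's $\Lambda$ and an independent copy of its $\Gamma$. Each ordinary column of $V_l$ likewise draws a period from $\nu_l$, and receives its $G$ and an independent copy of its $F$. The roots carry arbitrary fixed latent values. The entries are
$$X_{js}=\Lambda_j^\top F_s+\Gamma_j^\top G_s .$$
In every class, $\Gamma$ has mean zero and identity covariance given $\Lambda$. The same holds for $F$ given $G$.

Let $(\lambda_l,A_l)$ be the mean and covariance of $\Lambda$ under $\mu_l$, and $(\lambda,A)$ those under $K^{-1}\sum_{l\ge1}\mu_l$. Define $(g_l,B_l)$ and $(g,B)$ from $G$ and the $\nu_l$ in the same way. With $d_l=\lambda_l-\lambda$,
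$$\sum_{l\ge1}d_l=0,\qquad A=\frac1K\sum_{l\ge1}(A_l+d_ld_l^\top). \tag{5}$$

**Lemma 1.** *There are polynomials $\Phi_0,\Phi_1$ in finitely many linked entries, depending only on $r$ and of degree at most one in each entry, with the following properties. Here $(i,t)$ denotes the roots.*

1. *Adding $\alpha_j+\xi_s$ to all entries leaves $\Phi_0$ unchanged and adds $(\alpha_i+\xi_t)\Phi_0$ to $\Phi_1$.*
2. *In every cohort model, $\mathbb E\Phi_0=(\det A\det B)^2$ and $\mathbb E\Phi_1=(\det A\det B)^2X_{it}$.*

*Proof.* A *contrast* is a polynomial in linked entries that has degree at most one in each entry and is invariant to row and column effects. Consider a function of $(\mu,\nu)$ and of the latent values of finitely many rows and columns, called its arguments. It is *estimable* if one contrast has this function as its expectation in every cohort model. The expectation holds the arguments at arbitrary fixed values and draws all other members at random.

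Estimability is preserved by linear combinations with fixed coefficients and by integrating out an argument. It is also preserved by products, provided that the shared arguments contain no linked pair. To see this, give the two contrasts disjoint sets of fresh non-argument members. They are then conditionally independent and have no entry in common. Every product below meets this condition.

The template is symmetric in rows and columns. Each statement therefore has a *mirror image*, which exchanges $(\Lambda,F)$ with $(G,\Gamma)$. Throughout, $l$ ranges over $1,\dots,K$.

*Step 1: Within-transformed entries.* In $X_{js}-X_{js'}-X_{j's}+X_{j's'}$, integrate out $j'\in U_a$ and $s'\in V_b$. Whenever the four entries are linked, this shows that
$$\dot X_{ab}(j,s)=(\Lambda_j-\lambda_a)^\top F_s+\Gamma_j^\top(G_s-g_b)$$
is estimable. For $s,s'\in V_0$, the following are therefore estimable:
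$$d_l^\top F_s=\frac1K\sum_{a\ge1}\mathbb E_{j\in U_l}\dot X_{a0}(j,s),$$
$$S_l(s,s')=\mathbb E_{j\in U_l}\dot X_{l0}(j,s)\dot X_{l0}(j,s')=F_s^\top A_lF_{s'}+(G_s-g_0)^\top(G_{s'}-g_0).$$
By (5), so is
$$S(s,s')=F_s^\top AF_{s'}+(G_s-g_0)^\top(G_{s'}-g_0).$$
Multiplying by $S_l$ or $S$ and integrating out one column gives the following rule.

**(R)** If $z^\top F_s$ is estimable for $s\in V_0$, then so are $z^\top A_lF_s$ and $z^\top AF_s$. The vector $z$ may depend on a row of $U_0$.

*Step 2: Matrix powers.* For $j\in U_0$ and $s\in V_0$, write
$$[H,H']=(\Lambda_j-\lambda)^\top HF_s+\Gamma_j^\top H'(G_s-g).$$
We show that $[A^L,B^L]$ is estimable for every $L\ge1$, using three ingredients.

(a) Multiply $\dot X_{ll}$ along a path $j,s_1,j_1,\dots,s_L,j_L,s$ whose interior members lie in $V_l$ and $U_l$, and integrate these out. We have $\dot X_{ll}=x^\top y$ with $x=(\Lambda-\lambda_l,\Gamma)$ and $y=(F,G-g_l)$. The second moments of $x$ in $U_l$ and of $y$ in $V_l$ are $A_l\oplus I$ and $I\oplus B_l$. The result is therefore
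$$(\Lambda_j-\lambda_l)^\top A_l^LF_s+\Gamma_j^\top B_l^L(G_s-g_l).$$
Add $d_l^\top A_l^LF_s$, which is estimable by (R), and its mirror image. This shows that $[A_l^L,B_l^L]$ is estimable.

(b) For $p\ge1$, multiply $[A_l^p,B_l^p]$ by $(S-S_l)(s,s')=F_s^\top(A-A_l)F_{s'}$ and integrate out $s$. This gives $[A_l^p(A-A_l),0]$. Now use (R) and the telescoping identity
$$\sum_{p=1}^{L-1}A_l^p(A-A_l)A^{L-1-p}=A_lA^{L-1}-A_l^L .$$
It follows that $[A_lA^{L-1}-A_l^L,0]$ is estimable.

(c) Put $z=\Lambda_j-\lambda$. The function
$$f_l=\mathbb E_{s'\in V_l,\,j'\in U_0}\dot X_{ll}(j,s')\dot X_{ll}(j',s')=(z-d_l)^\top(d_0-d_l)$$
is estimable. So are $\mathbb E_{j\in U_0}f_l=\|d_0-d_l\|^2$ and $\mathbb E_{s\in V_0}(d_l^\top F_s)^2=\|d_l\|^2$. Hence so is
$$f_l-\tfrac12\|d_0-d_l\|^2-\tfrac12\|d_l\|^2=z^\top d_0-\tfrac12\|d_0\|^2-z^\top d_l .$$
By (5), subtracting this from its average over $l$ leaves $z^\top d_l$. Multiplying by $d_l^\top F_s$ and applying (R) shows that $[d_ld_l^\top A^{L-1},0]$ is estimable.

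By (5), the average over $l$ of (b) plus (c) is $[A^L-K^{-1}\sum_lA_l^L,\,0]$. Adding its mirror image and the average of (a) gives $[A^L,B^L]$.

*Step 3: Traces.* Let $L\ge2$. Multiplying $S$ around a cycle of $L$ columns of $V_0$ and integrating gives $\operatorname{tr}A^L+\operatorname{tr}B_0^L$. Subtracting the same expression for $S_1$ gives $\operatorname{tr}A^L-\operatorname{tr}A_1^L$. Its mirror image is $\operatorname{tr}B^L-\operatorname{tr}B_1^L$.

A cycle in $V_1$ with kernel $\mathbb E_{j\in U_1}\dot X_{11}(j,s)\dot X_{11}(j,s')$ gives $\operatorname{tr}A_1^L+\operatorname{tr}B_1^L$. Summing the three shows that $\operatorname{tr}\Omega^L$ is estimable, where $\Omega=A\oplus B$.

*Step 4: Inversion.* Write $\det(uI_r-\Omega^2)=\sum_{L=0}^ra_Lu^L$. By Newton's identities, each $a_L$ is a polynomial in $\operatorname{tr}\Omega^2,\operatorname{tr}\Omega^4,\dots,\operatorname{tr}\Omega^{2r}$ that depends only on $r$ and $L$. Thus $(\det\Omega)^2=(-1)^ra_0$ is estimable. Let $\Phi_0$ be its contrast.

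The Cayley–Hamilton theorem gives
$$(\det\Omega)^2\,[I,I]=(-1)^{r+1}\sum_{L=1}^ra_L\,[A^{2L},B^{2L}].$$
The right side is estimable. Let $\Phi'$ be its contrast, with the roots as arguments. On fresh members $j_l\in U_l$ and $s_l\in V_l$, define
$$\Psi=\frac1K\sum_l(X_{is_l}-X_{j_ls_l}+X_{j_lt}).$$
Then $\mathbb E\Psi=\Gamma_i^\top g+\lambda^\top F_t=X_{it}-[I,I]$. The polynomial $\Phi_1=\Phi'+\Phi_0\Psi$ has both properties. The construction uses $k$ and $m$ only through $r$. ∎

We fix $h\ge2(r+1)$ large enough for the template to contain both polynomials.

### A.2 Proof of Theorem 1

Consider any array of fixed size with a root row and a root column, together with its placements for a target $(i,t)$. Let $\Pi$ be a fixed polynomial in the latent variables and errors of the array that does not involve the error at the root pair. Write $\Pi(\phi)$ for its value at a placement.

Let $\bar\Pi(\phi)$ be its expectation when the roots keep the realized $(\Gamma_i,F_t)$, while every other row, every other column and every cell receives an independent copy of the $\Gamma$, $F$ or $\epsilon$ of its image.

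**Lemma 2.** *For bounded deterministic weights $a_\phi$, we have $\operatorname{avg}_\phi a_\phi(\Pi(\phi)-\bar\Pi(\phi))=\mathcal O(n^{-1/2})$.*

*Proof.* Each summand is $\mathcal O(1)$. Non-injective placements form a fraction $\lesssim1/n$, so we may drop them. For injective $\phi$, we have $\bar\Pi(\phi)=\mathbb E[\Pi(\phi)\mid\Gamma_i,F_t]$.

Reveal the remaining independent variables one at a time. The martingale difference for a variable is $\mathcal O(\pi)$, where $\pi$ is the fraction of placements that involve it. For $j\ne i$ and $s\ne t$, this fraction is

- $\lesssim1/N$ for $\Gamma_j$ and $\epsilon_{jt}$,
- $\lesssim1/T$ for $F_s$ and $\epsilon_{is}$,
- $\lesssim1/(NT)$ for $\epsilon_{js}$.

The squared fractions sum to $\lesssim1/n$. For martingale differences and $p\ge2$, the inequalities of Burkholder (1973) and Minkowski give $\|\sum_aZ_a\|_p^2\le c_p\sum_a\|Z_a\|_p^2$. This proves the claim. ∎

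The actual pattern need not consist of cohorts. The next lemma transfers Lemma 1 to it.

Number the ordinary members of each class from zero. Let $\Lambda_{(l,p)}$ be the loading that $\phi$ assigns to member $p$ of $U_l$, and define
$$v_\Lambda(\phi)=\frac1{(k+1)!}\operatorname{avg}_{1\le l_0,\dots,l_k\le K}\operatorname{vol}\big(\Lambda_{(l_0,0)},\dots,\Lambda_{(l_k,k)}\big)^2 .$$
Define $v'_\Lambda$ in the same way from the next $k+1$ members, and let $v_G,v'_G$ be the mirror images. Set
$$v=v_\Lambda v'_\Lambda v_Gv'_G\ge0,\qquad D_{it}=\operatorname{avg}_\phi\chi(\phi)v(\phi).$$
The numbers $D_{it}$ are deterministic.

**Lemma 3.** *$\tilde D_{it}=D_{it}+\mathcal O(n^{-1/2})$ and $\tilde P_{it}-C_{it}\tilde D_{it}=\mathcal O(n^{-1/2})$.*

*Proof.* By Lemma 1.1, we may take $\alpha=\xi=0$. The errors do not affect $\bar\Phi_0$ or $\bar\Phi_1$, because both polynomials have degree at most one in each entry.

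By (4), $\mathbb Ev=(\det A\det B)^2$ in every cohort model. By Lemma 1.2, each of the two functions
$$u=\bar\Phi_0-v,\qquad u=\bar\Phi_1-C_{it}\bar\Phi_0$$
therefore has mean zero when $\phi$ is drawn from any $(\mu,\nu)$.

This mean is a polynomial in the probability vectors $\mu_l$ and $\nu_l$, homogeneous in each. It vanishes on a product of simplices, and hence identically. Its coefficients are the sums of $u$ over the orbits of placements under permutations of the ordinary members within classes. Every orbit sum is thus zero.

Since $\chi$ is constant on orbits, $\operatorname{avg}_\phi\chi(\phi)u(\phi)=0$. Lemma 2 completes the proof. ∎

**Lemma 4.** *For every $\theta>0$, there is $\eta=\eta(\theta,r,q,M)>0$ such that $D_{it}\ge2\eta$ for all but at most $\theta NT$ pairs $(i,t)$.*

*Proof.* Call a tuple $(j_0,\dots,j_K,s_0,\dots,s_K)$ of units and periods *good* if two conditions hold. First, $(j_0,s_l)$, $(j_l,s_l)$ and $(j_l,s_0)$ are observed for all $l\ge1$. Second,
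$$\operatorname{vol}(\Lambda_{j_1},\dots,\Lambda_{j_{k+1}})^2\ge q^k/2,\qquad\operatorname{vol}(G_{s_{k+2}},\dots,G_{s_K})^2\ge q^m/2 .$$

For every $(j_0,s_0)$, at least a constant fraction $c_1>0$ of the completions is good. Indeed, by (4) and Assumption 2, the first squared volume has mean at least $q^k$ over $\mathcal N_{s_0}^{\,k+1}$. It is bounded, so it is at least $q^k/2$ on a constant fraction of that set. For $1\le l\le k+1$, we may then choose any $s_l\in\mathcal T_{j_0}\cap\mathcal T_{j_l}$. The indices with $l\ge k+2$ are chosen by the mirror argument. Assumption 1 leaves a constant fraction of choices at every stage.

Let $\mathcal X=\{(i,t):D_{it}<2\eta\}$ have density $\theta'$. The good tuples with $(j_0,s_0)\in\mathcal X$ form a set $\mathcal G$ of density at least $c_1\theta'$.

Draw $h+1$ independent uniform values for each of the $2K+2$ coordinates. Jensen's inequality, applied to one coordinate at a time, shows that all $b=(h+1)^{2K+2}$ resulting tuples lie in $\mathcal G$ with probability at least $(c_1\theta')^b$.

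Use the first $h$ values of each coordinate for the ordinary members of the corresponding class. Use the last values of $j_0$ and $s_0$ as the target. This gives a uniform target and a uniform placement. On the above event, the target lies in $\mathcal X$, $\chi(\phi)=1$, and $v(\phi)\ge c_2$ for a constant $c_2>0$. Since $v\ge0$ everywhere,
$$2\eta\ \ge\ \frac1{NT}\sum_{(i,t)\in\mathcal X}D_{it}\ \ge\ c_2(c_1\theta')^b .$$
Taking $\eta$ small forces $\theta'\le\theta$. ∎

We prove Theorem 1 in a form that tolerates perturbations of the data. The theorem is the case $e=0$.

**Lemma 5.** *Apply (2) to $Y+E$, where $E$ is any random matrix, possibly dependent on $Y$, whose entries are $\mathcal O(e)$ for some $e\le1$. Then $\tilde C_{it}-C_{it}=\mathcal O(\delta)$, where $\delta=n^{-1/2}+e$.*

*Proof.* Take $\alpha=\xi=0$. The perturbation changes any fixed polynomial in the entries by $\mathcal O(e)$, so Lemma 3 holds with $\delta$ in place of $n^{-1/2}$.

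Let $\bar w_{js}$ be the weight computed from $D_{js}$. Where $w_{js}=0$, the pilot is unused and we may set it to $C_{js}$. Elsewhere $\tilde D_{js}>\eta$. Hence
$$w_{js}=\bar w_{js}+\mathcal O(\delta),\qquad\check C_{js}=C_{js}+\mathcal O(\delta). \tag{6}$$

*The denominator.* With $x_j=(\Lambda_j,\Gamma_j)$ and $y_s=(F_s,G_s)$, we have $\Delta(C_{\mathbf{js}})=\operatorname{vol}(x_{\mathbf j})\operatorname{vol}(y_{\mathbf s})$. By (6) and Lemma 2, $\tilde Q=Q+\mathcal O(\delta)$, where
$$Q=\operatorname{avg}\,\bar w_{\mathbf{js}}\ \mathbb E\operatorname{vol}(x_{\mathbf j})^2\ \mathbb E\operatorname{vol}(y_{\mathbf s})^2$$
and the expectations use independent copies.

Without the weights, this average is at least $q^r$, by (4) and Assumption 2. Its terms are bounded. By Lemma 4, $\bar w_{\mathbf{js}}\ne1$ on a fraction at most $(r+1)^2\theta/q^2$ of the terms. We choose $\theta$, and then $\eta$, so that $Q\ge q^r/2$ for every split $r=k+m$.

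*The numerator.* By (6), we may replace $w$ by $\bar w$, $\check C$ by $C$, and $E$ by zero in $\tilde R(C_{it})$, at a cost of $\mathcal O(\delta)$. The bordered array then consists of entries of $C$, plus errors in the last row and last column outside the corner.

Its determinant $\Delta$ is affine in the row errors for fixed column errors, and conversely. Its expectation over independent errors is therefore its value without errors. That value is zero, because the doubly differenced matrix has order $r+1$ and rank at most $r$. Lemma 2 gives $\tilde R(C_{it})=\mathcal O(\delta)$.

*Conclusion.* The function $\tilde R$ is affine with slope $\tilde Q$. With $Q^+=\max\{\tilde Q,q^r/2\}$,
$$\tilde C_{it}-C_{it}=(z_0-C_{it})\big(1-\tilde Q/Q^+\big)-\tilde R(C_{it})/Q^+ .$$
Here $z_0-C_{it}=\mathcal O(1)$ and $0\le1-\tilde Q/Q^+\le2q^{-r}|\tilde Q-Q|$. Both terms are $\mathcal O(\delta)$. ∎

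### A.3 Proof of Theorem 2: Upper Bound

Let $\bar G=T^{-1}\sum_tG_t$, $b_t=(G_t-\bar G)/\kappa$ and $\zeta=\psi/\kappa$. Then $b\in\mathcal B$ and $\zeta\le3$.

**Lemma 6.** *There is $\kappa_0=\kappa_0(r,q,M)$ such that, for $\kappa>\kappa_0$ and every model in $\mathcal P(\kappa,\rho)$, the estimates (3) satisfy*
$$\kappa\hat\Gamma_i^\top\hat b_t=\Gamma_i^\top(G_t-\bar G)+\mathcal O(\psi).$$

*Proof.* *Step 1: The criterion at the truth.* Define
$$u_{ist}=(\Lambda_i-\langle\Lambda_i\rangle_{st})^\top(F_t-F_s)+\epsilon_{it}-\epsilon_{is}.$$
Given $F$, the units are independent, and each $\langle\cdot\rangle_{st}$ averages at least $qN$ of them. Assumption 3 therefore gives
$$Z_{ist}=\Gamma_i^\top(b_t-b_s)+u_{ist}/\kappa+\mathcal O(\zeta),\qquad\langle\Gamma_i\Gamma_i^\top\rangle_{st}=I+\mathcal O(\zeta),\qquad\langle\Gamma_iu_{ist}\rangle_{st}=\mathcal O(\zeta). \tag{7}$$
It follows that
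$$\langle Z_{ist}^2\rangle_{st}=\|b_t-b_s\|^2+\langle u_{ist}^2\rangle_{st}/\kappa^2+\mathcal O(\zeta).$$

The regression that defines $\gamma_i(\beta)$ has normalized Gram matrix at least $2qI$. The average of $(b_t-b_s)u_{ist}$ over $\mathcal T_i^2$ is linear in the $F_t$ and $\epsilon_{it}$, with deterministic coefficients of size $\lesssim1/T$. It is thus $\mathcal O(T^{-1/2})$. Hence
$$\gamma_i(b)=\Gamma_i+\mathcal O(\zeta),\qquad\sigma_{st}(b)=\langle u_{ist}^2\rangle_{st}^{1/2}/\kappa+\mathcal O(\zeta).$$

Since $\mathbb E[u_{ist}^2\mid F]\le16M^4+2M^2\le25M^4$, we have $(\langle u_{ist}^2\rangle_{st}-25M^4)_+=\mathcal O(N^{-1/2})$. The map $x\mapsto\min\{x,5M^2/\kappa\}^2$ is Lipschitz on $[0,\infty)$ with constant $10M^2/\kappa$. Together these facts give $\varphi_{st}(b)=\mathcal O(\zeta)$.

*Step 2: The minimizer.* The set $\mathcal B$, the criterion and $\hat\Gamma_i^\top\hat b_t$ are invariant under orthogonal transformations of $\beta$. We may therefore align $\hat\beta$ so that it minimizes $e=T^{-1/2}\|\hat\beta-b\|_F$. Note that $e\le4M$.

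Lemma 5.4 of Tu et al. (2016) states that, for $T\times m$ matrices aligned in this way,
$$\|\hat\beta-b\|_F^2\le\frac{\|\hat\beta\hat\beta^\top-bb^\top\|_F^2}{2(\sqrt2-1)\,\lambda_{\min}(b^\top b)} .$$
Here $\lambda_{\min}(b^\top b)\ge q^2T$. For a centered path, $\beta\beta^\top$ is $-1/2$ times the doubly centered matrix of squared distances. Writing $\operatorname{rms}$ for the root mean square over $(s,t)$, and using the optimality of $\hat\beta$, we obtain
$$e\ \lesssim\ \operatorname{rms}\big(\|\hat\beta_t-\hat\beta_s\|^2-\|b_t-b_s\|^2\big)\ \lesssim\ \operatorname{rms}\varphi_{st}(b)+\kappa^{-1}\operatorname{rms}\big(\sigma_{st}(\hat\beta)-\sigma_{st}(b)\big). \tag{8}$$

Let $H_i^2$ be the average of $Z_{ist}^2$ over $\mathcal T_i^2$, and let $H^2=N^{-1}\sum_iH_i^2$. The least squares formula and the Cauchy–Schwarz inequality give
$$\|\gamma_i(b)\|\lesssim H_i,\qquad\|\gamma_i(\hat\beta)-\gamma_i(b)\|\lesssim H_ie .$$
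By the triangle inequality,
$$|\sigma_{st}(\hat\beta)-\sigma_{st}(b)|\lesssim H\big(e+\|\hat\beta_t-b_t\|+\|\hat\beta_s-b_s\|\big).$$

Moreover, $H^2\lesssim1+(NT)^{-1}\sum_{i,t}\epsilon_{it}^2$, so $H\le c_3+\mathcal O(N^{-1/2})$. Since $e$ is bounded, (8) becomes
$$e\le\mathcal O(\zeta)+c_4e/\kappa .$$
For $\kappa>\kappa_0=\max\{1,2c_4\}$, this gives $e=\mathcal O(\zeta)$.

*Step 3: Individual entries.* Since $H_i=\mathcal O(1)$, we get $\hat\Gamma_i=\Gamma_i+\mathcal O(\zeta)$. By (7), $\langle\hat\Gamma_iZ_{ist}\rangle_{st}=b_t-b_s+\mathcal O(\zeta)$. Averaging over $s$ gives $\hat b_t=b_t+\mathcal O(\zeta)$, and the claim follows. ∎

**Proof of the upper bound.** First let $\kappa>\kappa_0$. By Lemma 6, the detrended data follow a model with $m=0$ and unit effects $\alpha_i+\Gamma_i^\top\bar G$, up to a perturbation $\mathcal O(\psi)$. If $\psi\le1$, Lemma 5 gives the error $\mathcal O(n^{-1/2}+\psi)=\mathcal O(\psi)$. If $\psi>1$, we use $z_0$ in place of (2), which has error $\mathcal O(1+\psi)=\mathcal O(\psi)$. Adding back the estimated trend term costs another $\mathcal O(\psi)$.

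Now let $\kappa\le\kappa_0$, and set
$$\Gamma_i^\circ=\operatorname{Cov}(\Gamma_i)^{-1/2}(\Gamma_i-\mathbb E\Gamma_i).$$
Replacing $\Gamma_i$ by $\Gamma_i^\circ$ gives a model in $\mathcal P(1,0)$, with $M$ replaced by $3M\kappa_0$. It changes each $C_{it}$ by $\lesssim\rho$. Lemma 5 gives the error $\mathcal O(n^{-1/2}+\rho)=\mathcal O(\psi)$. ∎

### A.4 Proof of Theorem 2: Lower Bound

*Step 1: A family of models.* Use the pattern in Figure 1, with groups as equal as possible, and set $\epsilon\equiv0$. Let
$$f(z)=\frac{15}{16\sqrt7}\,(1-z^2/7)_+^2 .$$
This density has mean zero and variance one. Its square root is Lipschitz with compact support, and $\int_{|z|\ge1/2}f\ge1-f(0)>0.6$. Draw all $\alpha_i/\kappa$, all $\xi_t$, and all coordinates of the $F_t$ and $\Gamma_i$ independently from $f$.

For $x\in[0,1]$, let the first coordinate of $G_t/\kappa$ equal $0$, $1$ and $2+x$ on the three period groups. Let the first coordinate of $\Lambda_i$ equal $0$, $1$ and $2$ on the three unit groups. Within each group, the remaining coordinates of $\Lambda_i$ and of $G_t/\kappa$ cycle through all sign vectors. Call this model $P_x$.

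As $n\to\infty$, the smallest overlap fractions tend to $1/3$. The sample covariances of $\Lambda$ and $G/\kappa$ in Assumption 2 tend to diagonal matrices with entries at least $1/4$, uniformly in $x$. The norm bounds hold because $M\ge3\sqrt r$. Hence $P_x\in\mathcal P(\kappa,0)$ for $n\ge n_0$.

*Step 2: An observationally equivalent model.* Draw the latent variables under $P_0$ and replace the trend by that of $P_x$. Then replace $(a,\gamma)=(\alpha_i/\kappa,\Gamma_{i1})$ by
$$\Big(a+\frac{x\gamma}{1+x},\ \frac{\gamma}{1+x}\Big),\qquad\Big(a,\ \frac{2\gamma}{2+x}\Big),\qquad(a,\gamma)$$
in unit groups 1, 2 and 3, respectively. Call the resulting model $P_x^*$.

Every observed entry is unchanged. In units of $\kappa$, the affected part of the outcome remains $(a+\gamma,a+2\gamma)$ in group 1, $(a,a+2\gamma)$ in group 2, and $(a,a+\gamma)$ in group 3.

Fix $i$ in unit group 3 and $t$ in period group 3. The missing entry $C_{it}$ changes by $\kappa x\Gamma_{i1}$. In particular, low rank alone does not determine it. For any estimator, the event $\mathcal E=\{|\hat C_{it}-C_{it}|\ge\kappa x/4\}$ therefore satisfies
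$$P_0(\mathcal E)+P_x^*(\mathcal E)\ \ge\ \mathbb P(|\Gamma_{i1}|\ge1/2)\ >\ 0.6. \tag{9}$$

*Step 3: The term $\kappa\rho$.* Under $P_x^*$, the exposures have mean zero. Their covariance differs from the identity only in the first diagonal entry, by at most $2x$. Taking $x=\rho/2$ gives $P_x^*\in\mathcal P(\kappa,\rho)$, and (9) bounds the minimax risk below by a constant times $\kappa\rho$.

*Step 4: The term $\kappa/\sqrt N$.* The models $P_x$ and $P_x^*$ differ only in the laws of the independent pairs $(a,\gamma)$. Under $P_x$, each pair has density $f\otimes f$. Under $P_x^*$, its law is the image of this density under a linear map $J$ with $\|J-I\|+\|J^{-1}-I\|\lesssim x$.

The square root of the image density is $|\det J|^{-1/2}\sqrt{f\otimes f}\,(J^{-1}\cdot)$. It differs from $\sqrt{f\otimes f}$ by $\lesssim x$, and only on a bounded set. Each pair thus contributes squared Hellinger distance $\lesssim x^2$. The total variation distance between the two joint laws of all latent variables is $\lesssim x\sqrt N$.

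Choose $x=c_5/\sqrt N$ with $c_5$ small enough that this distance is at most $0.1$. The data and the target are the same functions of the latent variables in both models. Hence (9) gives $P_0(\mathcal E)+P_x(\mathcal E)\ge0.5$, and the risk is at least a constant times $\kappa/\sqrt N$. This comparison uses neither the values of $\Lambda$ nor the exact group sizes, so it also applies conditionally on a lottery assignment.

*Step 5: The term $1/\sqrt T$.* Repeat Steps 2 and 4 with units and periods exchanged and with scale one in place of $\kappa$. The third level of $\Lambda_{i1}$ becomes $2+x$, and the pairs $(\xi_t,F_{t1})$ are transformed. Taking $x=c_5/\sqrt T$ gives a lower bound of order $T^{-1/2}$.

The largest of the three bounds is at least a constant times $\psi$. ∎

### A.5 Proof of Proposition 1

Split the periods into five groups, numbered $0,\dots,4$, as equally as possible. Let $G_t=0$ in group 0, and let $G_t$ alternate between $1$ and $-1$ within each other group. Every unit is observed in group 0.

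For part 1, let $\Gamma_i$ be uniform on $\{-1,0,1\}$. The rest of the pattern is determined by independent fair coins:

- A unit with $\Gamma_i\ne0$ is observed either in groups 1 and 2, or in groups 3 and 4.
- A unit with $\Gamma_i=0$ is observed in one of groups 1 and 2, and in one of groups 3 and 4.

Outside group 0, the observation probability is $1/2$ for every value of $\Gamma_i$. Any two units overlap on group 0. Any two periods are jointly observed with probability at least $1/12$, and there are only five distinct columns of $W$. The sample variance of $G$ on each $\mathcal T_i$ tends to $2/3$. Hence Assumptions 1 and 2 hold with probability tending to one.

For the second model, reverse the sign of $G_t$ in groups 3 and 4. Also reverse the sign of $\Gamma_i$ for the units observed in both of these groups. This preserves the law of $(\Gamma,W)$ and every observed entry.

Fix $t$ in group 3. With probability $1/3$, unit $i$ is observed in groups 1 and 2. In that case, $C_{it}=\pm1$ has opposite signs in the two models. The two probabilities of an error of at least one therefore sum to at least $1/3$.

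For part 2, let $\Gamma_i$ be uniform on $\{-1,1\}$ and use the same construction. Now $W$ is independent of $\Gamma$, and the two probabilities sum to at least $1/2$. ∎

### A.6 Proof of Corollary 1

For the upper bound, replace $Y_{it}$ in the definition of $\tau_i$ by the estimate of $C_{it}$ from Section A.3. The error is an average of $\mathcal O(\psi)$ terms plus an average of at least $qT$ independent errors. It is therefore $\mathcal O(\psi)$.

For the lower bound, set all treated outcomes to zero and take a unit in group 3 of Figure 1. In Step 2 of Section A.4, all its missing entries change by the same amount $\kappa x\Gamma_{i1}$. Steps 3 and 4 thus apply to $\tau_i$ and give a bound of order $\kappa(N^{-1/2}+\rho)$.

Finally, let the errors be independent random signs. Their average over the treated periods is symmetric and independent of the data and of $C$. Every estimator therefore has risk at least the expected absolute value of this average, which is of order $T^{-1/2}$. ∎
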